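# Policy-Gradient Transfer and the Memory of a Shared State Estimator: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the policy-gradient transfer bound of Wang and Ren can be improved. In their setting a plant and a simulator with common additive Gaussian noise share a fixed state estimator and a squashed Gaussian actor, and the gradients of the two discounted returns differ by $O(\kappa/(1-\gamma)^2)$, where $\kappa$ is the noise-weighted model error. We consider loops whose plant state and estimator memory are covered by $N$ cells at the scale of the noise, and assume neither stability nor mixing. For $N\ge2$ and $\gamma\ge1/2$ we determine the worst-case discrepancy up to absolute constants. In units of the reward range and the actor's score bound it is $\min\{\kappa\Lambda,\sqrt\Lambda\}/(1-\gamma)$, where

$$\Lambda=\min\Big\{\frac1{1-\gamma},\ N^2\log\Big(e+\frac1{(1-\gamma)N^2}\Big)\Big\}.$$

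Thus a memoryless plant with an estimator of $\lceil\frac12\log_2\frac1{1-\gamma}\rceil$ bits attains the order of the known bound. For fixed $N$, one factor of the horizon is replaced by a logarithm, which cannot be removed. For $N\ge4$ the same expression gives the worst-case ascent threshold and the smallest root-mean-square plant gradient that a simulator-only method can guarantee.

## I. Introduction

A controller trained in simulation usually sees the plant through a state estimator, and the same estimator can be placed in the training loop. Wang and Ren [1] proved that the plant and simulator policy gradients then differ by at most a constant multiple of $\min\{\kappa a^{-2},a^{-3/2}\}$, where $a=1-\gamma$ and $\kappa$ is the noise-weighted model error. Their estimator may be any measurable map. They observe that their bound comes with no matching lower bound and does not explain why the measured discrepancy changes with the estimator. We study whether the horizon dependence is necessary and which property of the loop determines it.

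The error of model-based policy gradients is bounded by relative-entropy and total-variation losses in [2], [3]. A tight simulation lemma for returns is given in [4]. Errors in returns and gradients are both bounded in [5], but the sharpness examples there do not settle the horizon exponent of the gradient. For finite chains, relative perturbations of the transition probabilities are controlled by the number of states alone, for stationary laws in [6] and for discounted values in [7]; entrywise refinements appear in [8], and a horizon-free perturbation analysis of tabular problems in [9]. Saturating counters that move only on extreme observations were introduced for finite-memory hypothesis testing in [10]. In a regular branching program, the total variation of the acceptance probabilities is bounded by the width [11], and this bound is iterated to higher Fourier levels in [12]. We know of no earlier result that relates the gradient discrepancy of a continuous-state Gaussian loop to its memory with a matching lower bound.

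The finite-chain results do not apply directly. The state is continuous, and a Gaussian mean shift has an unbounded likelihood ratio. Hence neither the two models nor two nearby states have transition laws within a bounded factor of each other. Moreover, the discrepancy is governed by a mixed second derivative, in the policy and in the model. We handle these points by assigning to each cell one convex function of entropy type, whose Jensen gap controls the effect of a Gaussian score everywhere in that cell. The gaps telescope along trajectories, as in the classical upcrossing and Tanaka arguments for martingales. The resulting inequality plays the role of the lemma of [11] and is iterated in the spirit of [12].

Our aim is to find the worst case as a joint function of model error, horizon and memory. First, we show that for a loop with $N$ cells the bound of [1] improves to $a^{-1}\min\{\kappa\Lambda,\sqrt\Lambda\}$. Second, for $\gamma\ge1/2$ and $N\ge2$, we attain this order for every $\kappa$ and every division of the cells between plant and estimator, by building a counter of the kind used in [10] into the loop. Third, for $\gamma\ge1/2$ and $N\ge4$, we show that a simulator gradient of this order can point opposite to the plant gradient, and that no method without plant data can guarantee a plant gradient of smaller order.

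## II. Problem Formulation

### A. Plant, simulator, actor

We use the model of [1]. For the plant $E=M$ and the simulator $E=\widehat M$,

$$x_{t+1}=f_E(x_t,u_t)+w_t,\quad y_{t+1}=h_E(x_{t+1})+v_{t+1},\quad m_{t+1}=F(m_t,u_t,y_{t+1}),$$

where $w_t\sim\mathcal N(0,Q)$, $v_t\sim\mathcal N(0,R_v)$ and $Q,R_v\succ0$. The memory $m_t$ lies in a standard Borel space $\mathcal M$ and has a readout $\chi(m_t)\in\mathbb R^{n_x}$. The action lies in an open box $\mathcal U$ and is given by

$$u_t=u_{\max}\odot\tanh z_t,\qquad z_t=\mu_\theta(\chi(m_t))+\Sigma^{1/2}\xi_t,$$

with $\xi_t\sim\mathcal N(0,I)$ and $\Sigma=\operatorname{diag}(\sigma_j^2)\succ0$. All maps are Borel and time-invariant. All noises are independent of each other and of the initial state.

The state $Z_t=(x_t,m_t)$ starts from a law $\nu_0$ on a Borel live set $D\subseteq D_x\times D_m$. It moves to an absorbing state $\dagger$ when it leaves $D$, and functions on $D$ are taken to be zero at $\dagger$. At live steps the reward is $r_t=r(x_t,u_t)\in[0,R_{\max}]$, and

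$$J_E(\theta)=\mathbb E_E\sum_{t\ge0}\gamma^tr_t,\qquad a=1-\gamma\in(0,1).$$

Only $f_E$ and $h_E$ depend on $E$, and only $\mu_\theta$ depends on $\theta$.

**Assumption 1 (Model error).** For some $\kappa>0$,

$$\sup_{D_x\times\mathcal U}\|f_M-f_{\widehat M}\|_{Q^{-1}}^2+\sup_{D_x}\|h_M-h_{\widehat M}\|_{R_v^{-1}}^2\le\kappa^2 .$$

**Assumption 2 (Actor).** The mean $\mu_\theta$ is $C^2$ in $\theta\in\mathbb R^p$. It and its first two parameter derivatives are uniformly bounded, with $\|\nabla_\theta\mu_{\theta,j}\|\le B_{1,j}$. We set $G^2=\sum_jB_{1,j}^2/\sigma_j^2$ and suppose $G>0$.

Let $S_t$ be the sum of the policy scores up to time $t$. By [1, Lemma 1], $J_E$ is $C^2$ and

$$\nabla J_E=\sum_{t\ge0}\gamma^t\,\mathbb E_E[r_tS_t],\qquad \mathbb E_E\|S_t\|^2\le(t+1)G^2. \tag{1}$$

### B. Counting memory

We group together states whose difference is masked by one unit of noise.

**Assumption 3 (Cells).**

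(i) $D_x$ is partitioned into at most $N_x$ Borel cells. Each has a point $\bar x$ such that $\|f_E(x,u)-f_E(\bar x,u)\|_{Q^{-1}}\le1$ for all $x$ in the cell, all $u$ and both $E$.

(ii) $D_m$ is partitioned into at most $N_m$ Borel cells. Each has a point $\bar m$ such that, for every $m$ in the cell, there is a Borel map $d_m$ on $\mathcal U$ with

$$F(m,u,y)=F(\bar m,u,y+d_m(u)),\quad\|d_m(u)\|_{R_v^{-1}}\le1,\quad\|\mu_\theta(\chi(m))-\mu_\theta(\chi(\bar m))\|_{\Sigma^{-1}}\le1$$

for all $u,y,\theta$.

A memoryless plant, for which $f_E$ does not depend on $x$, has $N_x=1$. If $Q^{-1/2}f_E$ is $L_f$-Lipschitz in $x$ and $D_x$ lies in a ball of radius $r_x$, then $N_x\le(1+2L_fr_x)^{n_x}$. An estimator with finitely many states has $N_m\le|\mathcal M|$.

Condition (ii) also covers observers $F=\Pi_F(\phi(m,u)+K_Fy)$ with any Borel map $\Pi_F$ and a gain $K_F$ of full row rank, provided that $D_m$ is bounded and that $\phi$ and $\mu_\theta\circ\chi$ are uniformly Lipschitz in $m$. In that case we use small cells and $d_m(u)=K_F^+(\phi(m,u)-\phi(\bar m,u))$. Note that a clock or a covariance matrix carried by the estimator is part of $m$ and must be counted.

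With $N=N_xN_m$, define

$$\Lambda(N)=\min\Big\{\frac1a,\ N^2\log\Big(e+\frac1{aN^2}\Big)\Big\},\qquad \omega(N)=\frac{R_{\max}G}{a}\min\big\{\kappa\Lambda(N),\sqrt{\Lambda(N)}\big\}. \tag{2}$$

We write $\Lambda=\Lambda(N)$, which is at least $1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## III. Transfer with Limited Memory

In this section, we prove the upper bound. Redefine $h_M=h_{\widehat M}$ outside $D_x$, which changes neither stopped process. For $\lambda\in[0,1]$ let $f_\lambda=f_{\widehat M}+\lambda(f_M-f_{\widehat M})$, and define $h_\lambda$ likewise. By convexity, $f_\lambda$ satisfies Assumption 3(i).

In Lemmas 1–3, Assumption 3 holds and $\theta,\lambda$ are fixed. We write $P$ for the closed-loop transition operator and $\mathbb E_Z$ for the expectation over one transition $(z,x^+,y^+)$ from $Z$ to $Z^+$.

### A. One transition from a cell

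**Lemma 1 (Comparison within a cell).** Let $Z=(x,m)$ be live, and let $\bar Z=(\bar x,\bar m)$ be the distinguished point of its product cell. The law of one transition from $\bar Z$ has a positive density $L=L(Z^+)$ with respect to that from $Z$, and

$$\mathbb E_ZL^s\le e^{3s(s-1)/2}\qquad\text{for } s\ge1\text{ and for } s\le0. \tag{3}$$

*Proof.* The transition rule from $\bar Z$ makes sense even if $\bar Z\notin D$. Compare the triple $(z,x^+,y^++d_m(u))$ drawn from $Z$ with the triple $(z,x^+,y^+)$ drawn from $\bar Z$. One Borel map, which applies $F(\bar m,u,\cdot)$ and tests membership in $D$, sends both to the next state.

Given the earlier entries, each entry is Gaussian under both laws. The covariances agree, and the means are at noise-weighted distance at most $1$. The likelihood ratio of the triples is therefore $L_0=\prod_{i=1}^3\exp(d_i^\top\zeta_i-\|d_i\|^2/2)$, where $\zeta_i$ is conditionally standard Gaussian, $d_i$ is determined by the earlier entries and $\|d_i\|\le1$. Successive conditioning gives (3) for $L_0$. Jensen's inequality gives it for $L=\mathbb E_Z[L_0\mid Z^+]$. ∎

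A *weight* is a Borel function $\eta(Z,z,x^+,y^+)$ with $\mathbb E_Z\eta=0$ and $\mathbb E_Ze^{|\eta|}\le4$ for every live $Z$. It is *sub-Gaussian* if $\mathbb E_Ze^{s\eta}\le e^{s^2/2}$ for all $s$, which implies both conditions.

For a bounded Borel function $U$, let $\varsigma(Z)$ be the standard deviation of $U(Z^+)$ under $\mathbb E_Z$. For convex $\psi$, define the Jensen gap

$$\mathcal G_\psi(Z)=\mathbb E_Z\psi(U(Z^+))-\psi(\mathbb E_ZU(Z^+))\ge0 .$$

The norm $\|\cdot\|_2$ below is taken under $\mathbb E_Z$.

**Lemma 2 (Convex majorant).** For every bounded Borel $U$ and every $\ell\ge1$ there is a convex $7N\ell$-Lipschitz function $\Psi$ with $\Psi(0)=0$ such that, for every live $Z$ and every weight $\eta$,

$$\big|\mathbb E_Z[\eta\,U(Z^+)]\big|\le C\,\mathcal G_\Psi(Z)+\varsigma(Z)\Big(Ce^{-\ell^2/64}+\big\|(|\eta|-\ell)_+\big\|_2\Big). \tag{4}$$

*Proof.* Jensen gaps are nonnegative, additive in $\psi$ and unchanged by adding a constant to $\psi$. It therefore suffices to find, for each of the at most $N$ product cells, a convex $7\ell$-Lipschitz function that gives (4) on that cell.

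Fix a cell. Let $\mathsf m$ be a median of $U(Z^+)$ under the transition from $\bar Z$, and set $X=U(Z^+)-\mathsf m$ and $\bar\rho=\mathbb E_{\bar Z}|X|$. If $\bar\rho=0$, then $X=0$ almost surely from every live state of the cell by Lemma 1, and the zero function works. Otherwise define $\psi$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(s)=\frac{\mathbf 1\{|s|\le e^{4\ell}\bar\rho\}}{e^{-2\ell}\bar\rho+|s|}.$$

Then $|\psi'|\le\log(1+e^{6\ell})\le7\ell$. We show that $\psi(\cdot-\mathsf m)$ works.

Fix a live $Z$ in the cell and drop it from the notation. Set $\nu=\mathbb EX$, $\rho=\mathbb E|X|$ and $\mathcal G=\mathbb E\psi(X)-\psi(\nu)$. Since $\eta$ is centered,

$$|\mathbb E[\eta\,U(Z^+)]|\le\mathbb E\big[(|\eta|\wedge\ell)\,|X-\nu|\big]+\varsigma\,\|(|\eta|-\ell)_+\|_2 . \tag{5}$$

It remains to bound the first term.

*Step 1: the median is a usable center.* By (3) with $s=2$ and Cauchy–Schwarz, each of the events $\{X\le0\}$ and $\{X\ge0\}$ has probability at least $p_0=e^{-3}/4$. On one of them $|X-\nu|\ge|\nu|$. Hence

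$$\rho\le(1+p_0^{-1})\,\mathbb E|X-\nu|,\qquad\|X\|_2\le(1+p_0^{-1/2})\,\varsigma . \tag{6}$$

*Step 2: comparison of $\rho$ and $\bar\rho$.* By Markov's inequality and (3), both $\Pr(L<e^{-\ell})$ and $\mathbb E[L^2;L>e^\ell]$ are at most $\exp(-s\ell+\frac32(s+1)(s+2))$ for every $s>0$. With $s=\ell/6$ this is at most $Ce^{-\ell^2/16}$. Split $\rho=\mathbb E|X|$ and $\bar\rho=\mathbb E[L|X|]$ along these two events, respectively. Cauchy–Schwarz and (6) give

$$\rho\le e^\ell\bar\rho+\delta,\qquad\bar\rho\le e^\ell\rho+\delta,\qquad\delta:=Ce^{-\ell^2/32}\varsigma .$$

If $\rho\le2\delta$, the first term of (5) is at most $2\ell\rho\le Ce^{-\ell^2/64}\varsigma$, and we are done. We may therefore assume $\rho>2\delta$. Since $2\le e^\ell$, this gives

$$e^{-2\ell}\bar\rho\le\rho\le e^{2\ell}\bar\rho . \tag{7}$$

*Step 3: the gap dominates an entropy.* If $|s-\nu|\le2\rho(e^\ell-1)$, then $|s|\le2\rho e^\ell\le e^{4\ell}\bar\rho$. For such $s$, (7) and $|\nu|\le\rho$ give $\psi''(s)\ge1/(2\rho+|s-\nu|)$. Integrating twice from $\nu$ and taking expectations yields

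$$\mathcal G\ge2\rho\,\mathbb E\varphi(Y),\qquad Y=\frac{|X-\nu|}{2\rho},\qquad\varphi(y)=\int_0^y\min\{\log(1+s),\ell\}\,ds .$$

By (6), $\mathbb EY\ge c_0:=p_0/(2+2p_0)$. The function $\varphi$ is convex and increasing, and $\varphi(c_0)>0$ does not depend on $\ell$. Jensen's inequality therefore gives $\rho\le C\mathcal G$.

For $0\le s\le\ell$, the maximum of $sy-\varphi(y)$ over $y\ge0$ is attained at $y=e^s-1$ and equals $e^s-1-s$. Taking $s=|\eta|\wedge\ell$ and $y=Y$ gives

$$\mathbb E\big[(|\eta|\wedge\ell)|X-\nu|\big]\le2\rho\,\mathbb E\varphi(Y)+2\rho\,\mathbb Ee^{|\eta|}\le\mathcal G+8\rho\le C\mathcal G .\qquad∎$$

### B. Summing along trajectories

For a bounded Borel function $q$ on $D$ and a weight $\eta$, define

$$\mathcal R=\sum_{t\ge0}\gamma^tP^t,\qquad\|q\|_*=\sup_D\mathcal R|q|,\qquad\mathcal T_\eta q(Z)=\mathbb E_Z\big[\eta\,(\mathcal Rq)(Z^+)\big].$$

We use the same notation for scalar multiples of weights. Note that $\|\mathcal Rq\|_\infty\le\|q\|_*\le\|q\|_\infty/a$.

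**Lemma 3 (Cost of one score).** Every weight satisfies $\|\mathcal T_\eta q\|_*\le C\Lambda\|q\|_*$. Every sub-Gaussian weight satisfies $\|\mathcal T_\eta q\|_*\le C\sqrt\Lambda\,\|q\|_*$.

*Proof.* Normalize $\|q\|_*=1$ and let $U=\mathcal Rq$. Then $|U|\le1$, and $U-PU=q-aPU$ gives $\|U-PU\|_*\le2$. Let $\Psi$ be convex and $\beta$-Lipschitz on $[-1,1]$, with $\Psi(0)=0$. We have

$$\mathcal G_\Psi=-(I-\gamma P)\Psi(U)+aP\Psi(U)+\big[\Psi(U)-\Psi(PU)\big].$$

After applying $\mathcal R$, the three terms are at most $\beta$, $\beta$ and $2\beta$. Since $\mathcal G_\Psi\ge0$, it follows that $\|\mathcal G_\Psi\|_*\le4\beta$.

The choice $\Psi(s)=s^2$ gives $\|\varsigma^2\|_*\le8$, and Cauchy–Schwarz gives $\|\varsigma\|_*\le\sqrt{8/a}$. Since $\|\eta\|_2^2\le2\,\mathbb E_Ze^{|\eta|}\le8$,

$$\|\mathcal T_\eta q\|_*\le8a^{-1/2}. \tag{8}$$

The function $\Psi$ of Lemma 2 gives, for every $\ell\ge1$,

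$$\|\mathcal T_\eta q\|_*\le CN\ell+Ca^{-1/2}\Big(e^{-\ell^2/64}+\sup_Z\|(|\eta|-\ell)_+\|_2\Big). \tag{9}$$

Let $\ell_0=\log(e+1/(aN^2))\ge1$, so that $a^{-1/2}e^{-\ell_0}\le a^{-1/2}e^{-\ell_0/2}\le N$.

For a sub-Gaussian weight, $\|(|\eta|-\ell)_+\|_2\le2e^{-\ell^2/4}$, and $\ell=8\sqrt{\ell_0}$ makes (9) at most $CN\sqrt{\ell_0}$. Together with (8) this gives $C\sqrt\Lambda$.

For a general weight, $\|(|\eta|-\ell)_+\|_2\le\sqrt8\,e^{-\ell/2}$, and $\ell=8\ell_0$ makes (9) at most $CN\ell_0$. Together with (8) this gives $C\min\{N\ell_0,a^{-1/2}\}\le C\Lambda$. ∎

### C. The gradient discrepancy

**Theorem 1 (Upper bound).** Under Assumptions 1–3, for every $\theta$,

$$\|\nabla J_M(\theta)-\nabla J_{\widehat M}(\theta)\|\le C\,\omega(N).$$

*Proof.* Fix a unit vector $\mathbf e$, and let $\partial$ denote the derivative in $\theta$ along $\mathbf e$. The density $\mathsf p$ of $(z,x^+,y^+)$ is a product of three Gaussian densities. Only the first depends on $\theta$, and only the other two depend on $\lambda$. The corresponding scores are

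$$g=(\partial\mu_\theta)^\top\Sigma^{-1}(z-\mu_\theta),$$

$$k=(f_M-f_{\widehat M})^\top Q^{-1}(x^+-f_\lambda)+(h_M-h_{\widehat M})^\top R_v^{-1}(y^+-h_\lambda).$$

Successive conditioning shows that $g/G$ and $k/\kappa$ are sub-Gaussian weights and that $\mathbb E_Z[gk]=0$. A sub-Gaussian weight has $\mathbb E_Ze^{\eta^2/4}\le\sqrt2$. The inequality $|\eta_1\eta_2|/4\le(\eta_1^2+\eta_2^2)/8$ and Cauchy–Schwarz then show that $gk/(4G\kappa)$ is a weight.

By Assumptions 1 and 2, the $L^1$ norms of $\partial^2\mathsf p$, $\partial_\lambda^2\mathsf p$ and $\partial_\lambda^2\partial\mathsf p$ are bounded uniformly in $Z,\theta,\lambda$. Taylor's formula therefore gives the following derivatives in the operator norm on bounded Borel functions:

$$(\partial P)U=\mathbb E_Z[gU(Z^+)],\quad(\partial_\lambda P)U=\mathbb E_Z[kU(Z^+)],\quad(\partial_\lambda\partial P)U=\mathbb E_Z[gkU(Z^+)].$$

The mean reward $\bar r(Z)=\mathbb E_Zr(x,u)$ does not depend on $\lambda$. It is differentiable in the supremum norm, with $|\partial\bar r|\le R_{\max}G$.

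The value function is $V=\mathcal R\bar r$. Differentiating $\mathcal R=(I-\gamma P)^{-1}$ gives

$$\partial V=\mathcal Rq_1,\qquad q_1=\partial\bar r+\gamma\mathcal T_g\bar r,$$

$$\partial_\lambda\partial V=\gamma\mathcal R\big(\mathcal T_kq_1+\mathcal T_{gk}\bar r+\gamma\mathcal T_g\mathcal T_k\bar r\big).$$

We have $\|\bar r\|_*\le R_{\max}/a$ and $\|\partial\bar r\|_*\le R_{\max}G/a$. Applying Lemma 3 to each operator yields

$$\|\partial V\|_\infty\le\|q_1\|_*\le\frac{CR_{\max}G\sqrt\Lambda}{a},\qquad\|\partial_\lambda\partial V\|_\infty\le\frac{CR_{\max}G\kappa\Lambda}{a}.$$

Use the first bound at $\lambda=0$ and $\lambda=1$, and integrate the second over $\lambda\in[0,1]$. Averaging over $\nu_0$ and maximizing over $\mathbf e$ gives the two terms of $\omega(N)$. ∎

Note that the constant does not depend on any dimension or on the live set, and that no mixing time appears. For $\Lambda=1/a$, the two terms have the orders of Theorem 1 of [1] and of the model-independent cap in its Corollary 1.

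## IV. A Matching Lower Bound

### A. A counter driven by rare events

Fix an integer $W\ge2$ and a threshold $\ell\ge0$. Let $\operatorname{st}(s)=\mathbf 1\{s>\ell\}-\mathbf 1\{s\le-\ell\}$, and let $\Pi$ clip integers to $\{0,\dots,W-1\}$. For a bias $b\in\mathbb R$ and independent standard Gaussians $\zeta_t$, define

$$i_0=0,\qquad i_{t+1}=\Pi\big(i_t+\operatorname{st}(b+\zeta_t)\big),\qquad j(b)=a\sum_{t\ge0}\gamma^t\,\frac{\mathbb E\,i_t}{W-1}\in[0,1].$$

With $\Phi$ the standard normal distribution function, the step probabilities are $p_\pm=1-\Phi(\ell\mp b)$. The function $j$ is smooth, because it is obtained from the resolvent of a finite transition matrix that is smooth in $b$.

**Lemma 4 (Sensitivity of the counter).** Let $\gamma\ge1/2$, $N\ge2$ and $\kappa'>0$. There are $W\in\{2,\dots,N\}$, $\ell\ge0$ and $b\in\mathbb R$ such that

$$|j'(b+\kappa')-j'(b)|\ge c\min\big\{\kappa'\Lambda(N),\sqrt{\Lambda(N)}\big\}.$$

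*Proof.* We first find $W$, $\ell$ and $0<b_0\le128/\sqrt\Lambda$ such that

$$[j(b_0)-j(-b_0)]-[j(s+b_0)-j(s-b_0)]\ge\tfrac14\qquad\text{for all }s\ge2b_0. \tag{10}$$

Suppose $a>1/256$, so that $\Lambda\le256$. Take $W=2$, $\ell=0$ and $b_0=1$. Then $j(b)=\gamma\Phi(b)$, and the left side of (10) is at least $\gamma(3\Phi(1)-2)>1/4$.

Suppose $a\le1/256$. Take

$$W=\min\Big\{N,\Big\lfloor\frac1{8\sqrt a}\Big\rfloor\Big\}\ge2,\qquad\ell^2=\log\frac1{16aW^2}\ge\log4,\qquad b_0=\frac8{W\ell}.$$

If $W=N$, then $1/(aN^2)\ge64$ and $\ell^2\ge\frac14\log(e+1/(aN^2))$. Otherwise $W\ge1/(16\sqrt a)$. In both cases $W^2\ell^2\ge\Lambda/256$, so $b_0\le128/\sqrt\Lambda$.

Let $b\ge b_0$. Comparing the two Gaussian densities on $(\ell,\infty)$ gives $p_+\ge e^{2b\ell}p_-\ge(1+16/W)p_-$. A half-plane at distance $\ell$ from the origin contains a quarter of the exterior of the disc of radius $\sqrt2\ell$, so $p_+\ge1-\Phi(\ell)\ge\frac14e^{-\ell^2}=4aW^2$. Hence

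$$\frac{p_-}{p_+-p_-}\le\frac W{16},\qquad p_+-p_-\ge\frac{16\,p_+}{W+16}\ge4aW. \tag{11}$$

Put $d_t=W-1-i_t$ and $\Gamma_t=d_t(d_t+1)$. At every position, including the two ends,

$$\mathbb E[\Gamma_{t+1}-\Gamma_t\mid d_t]\le-2(p_+-p_-)d_t+2p_- .$$

Also $\sum_t\gamma^t(\Gamma_{t+1}-\Gamma_t)\ge-\Gamma_0\ge-W(W-1)$. Summing with weights $a\gamma^t$ and using (11) gives

$$1-j(b)\le\frac{p_-}{(W-1)(p_+-p_-)}+\frac{aW}{2(p_+-p_-)}\le\frac18+\frac18 .$$

Thus $j\ge3/4$ on $[b_0,\infty)$. The same argument with $d_t=i_t$ gives $j\le1/4$ on $(-\infty,-b_0]$, and (10) follows.

Now take $n=\lceil2b_0/\kappa'\rceil$ and $s=n\kappa'$. The left side of (10) equals

$$\int_{-b_0}^{b_0}\sum_{l=0}^{n-1}\big[j'(b+l\kappa')-j'(b+(l+1)\kappa')\big]\,db .$$

Some bracket is therefore at least $1/(8b_0n)\ge\min\{1/(16b_0),\ \kappa'/(32b_0^2)\}$, which proves the claim. ∎

### B. Placing the counter in the loop

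**Theorem 2 (Lower bound).** Let $\gamma\in[1/2,1)$, let $\kappa,G,R_{\max}>0$, and let $N_x,N_m$ be positive integers with $N=N_xN_m\ge2$. There is a plant–simulator pair satisfying Assumptions 1–3, with a scalar parameter, a two-dimensional state, an $N_m$-state estimator and no termination, such that

$$|J_M'(0)-J_{\widehat M}'(0)|\ge c\,\omega(N).$$

*Proof.* Take $W,\ell,b$ from Lemma 4 with $\kappa'=\kappa/\sqrt2$. The estimator will store the counter position modulo $N_m$, and the plant will store the quotient.

Superscripts denote coordinates, and $[\cdot]$ denotes rounding to a nearest integer. For $x\in\mathbb R^2$ let

$$\operatorname{pos}(x)=\Pi\big([x^{(2)}]+\operatorname{st}(x^{(1)}/\sqrt2)\big).$$

Take $u_{\max}=(1,1)$, so that $z=\operatorname{artanh}u$ is a function of the action. Let $\mathcal M=\{0,\dots,N_m-1\}$, $D=\mathbb R^2\times\mathcal M$, $x_0=0$ and $m_0=0$. For a small $\epsilon>0$ let $Q=\Sigma=\operatorname{diag}(1,\epsilon^2)$ and $R_v=\epsilon^2I$. With $\lambda=0$ for the simulator and $\lambda=1$ for the plant, set

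$$f_\lambda(x,u)=\Big(z^{(1)}+\sqrt2\,b+\kappa\lambda,\ \ N_m\Big\lfloor\frac{\operatorname{pos}(x)}{N_m}\Big\rfloor+z^{(2)}\Big),\qquad h_\lambda(x)=x,$$

$$F(m,u,y)=\operatorname{pos}(y)\bmod N_m,\qquad\chi(m)=(0,m),\qquad r(x,u)=R_{\max}\frac{\operatorname{pos}(x)}{W-1}.$$

The first coordinate of $\mu_\theta(s)$ is $G\tanh\theta$, and the second is $s^{(2)}$ clipped to $[0,N_m]$.

Assumptions 1 and 2 hold with the given $\kappa$ and $G$. The map $f_\lambda$ depends on $x$ only through $\lfloor\operatorname{pos}(x)/N_m\rfloor$, which takes at most $N_x$ values because $W\le N$. Hence Assumption 3 holds for every $\epsilon$.

Call step $t$ *good* if

$$|\epsilon\xi_t^{(2)}|+|w_t^{(2)}|+|v_{t+1}^{(2)}|<\tfrac12\quad\text{and}\quad\operatorname{st}(y_{t+1}^{(1)}/\sqrt2)=\operatorname{st}(x_{t+1}^{(1)}/\sqrt2).$$

The variable $x_{t+1}^{(1)}$ has a density bounded by $1$ and is independent of $v_{t+1}$. A step therefore fails to be good with probability at most some $\delta(\epsilon)$ that tends to zero with $\epsilon$ and does not depend on $t,\theta,\lambda$.

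Let $i_t$ be the counter with bias $b+(G\tanh\theta+\kappa\lambda)/\sqrt2$, driven by $\zeta_t=(\xi_t^{(1)}+w_t^{(1)})/\sqrt2$. We claim that

$$\operatorname{pos}(x_t)=i_t,\qquad m_t=i_t\bmod N_m$$

whenever all earlier steps are good. This holds at $t=0$. If it holds at $t$ and step $t$ is good, then both $x_{t+1}^{(2)}$ and $y_{t+1}^{(2)}$ round to $i_t$. Since $x_{t+1}^{(1)}/\sqrt2$ is the input of the counter, $\operatorname{pos}(x_{t+1})=\operatorname{pos}(y_{t+1})=i_{t+1}$.

Consequently $r_t$ differs from $\tilde r_t=R_{\max}i_t/(W-1)$ with probability at most $t\delta(\epsilon)$. The variable $\tilde r_t$ is a fixed bounded function of the Gaussian variables $z_n^{(1)},w_n^{(1)}$, $n<t$, so its mean has derivative $\mathbb E[\tilde r_tS_t]$. By (1) and Cauchy–Schwarz,

$$\Big|J_\lambda'(\theta)-\frac{d}{d\theta}\sum_t\gamma^t\mathbb E\tilde r_t\Big|\le R_{\max}G\sqrt{\delta(\epsilon)}\sum_t\gamma^t\sqrt{t(t+1)}, \tag{12}$$

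which tends to zero uniformly in $\theta$. Hence

$$J_\lambda'(0)\to\frac{R_{\max}G}{\sqrt2\,a}\,j'(b+\lambda\kappa')\qquad(\epsilon\to0),$$

and Lemma 4 gives the claim for small $\epsilon$. ∎

Theorems 1 and 2 identify the worst case as $\Theta(\omega(N))$ in this range. For $N_x=1$ the constructed plant is memoryless, and $N_m\ge a^{-1/2}$ gives $\Lambda=1/a$. An estimator with $\lceil\frac12\log_2(1/a)\rceil$ bits therefore attains both orders $\kappa a^{-2}$ and $a^{-3/2}$ of [1], each in its own range of $\kappa$. The order of [1] can be improved over this class exactly when $aN^2\to0$.

Also note that, in the worst case, the normalized discrepancy $a\|\nabla J_M-\nabla J_{\widehat M}\|$ is unbounded as $a\to0$ already for $N=2$ and fixed $\kappa$. This distinguishes Gaussian model error from the relative perturbations of [6], [7], whose effect is bounded uniformly in the horizon.

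## V. Limits of Simulator-Only Training

We next show that $\omega(N)$ also governs the ascent condition and the model term of the training guarantee in [1]. Throughout this section, $\gamma\in[1/2,1)$, $N=N_xN_m\ge4$ and $\kappa,G,R_{\max}>0$ are given.

Take $W,\ell,b$ from Lemma 4 applied to $\lfloor N/2\rfloor$ and $\kappa'=\kappa/\sqrt2$. Since $\Lambda(\lfloor N/2\rfloor)\ge\Lambda(N)/9$,

$$\Delta:=|j'(b+\kappa')-j'(b)|\quad\text{satisfies}\quad\frac{R_{\max}G\Delta}{a}\ge c\,\omega(N). \tag{13}$$

**Lemma 5 (Two counters).** Let $\alpha_1,\alpha_2:\mathbb R\to\mathbb R$ be bounded $C^2$ functions with $|\alpha_n'|\le G/\sqrt2$ and bounded second derivatives. For each $\epsilon>0$ there are four environments indexed by $\lambda\in\{0,1\}^2$, with a common actor and estimator, any two of which satisfy Assumptions 1–3. As $\epsilon\to0$, uniformly in $\theta\in\mathbb R$,

$$J_\lambda'(\theta)\to\frac{R_{\max}}{2\sqrt2\,a}\sum_{n=1}^2\alpha_n'(\theta)\,j'\Big(b+\lambda_n\kappa'+\frac{\alpha_n(\theta)}{\sqrt2}\Big). \tag{14}$$

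*Proof.* We modify the construction of Theorem 2 so that the positions $\{0,\dots,2W-1\}$ form two separate counters. With $o(x)=W\mathbf 1\{[x^{(2)}]\ge W\}$, let

$$\operatorname{pos}(x)=o(x)+\Pi\big([x^{(2)}]-o(x)+\operatorname{st}(x^{(1)}/\sqrt2)\big),\qquad r=R_{\max}\frac{\operatorname{pos}(x)\bmod W}{W-1}.$$

Start from $x_0=(0,i_0)$ and $m_0=i_0\bmod N_m$, with $i_0$ uniform on $\{0,W\}$. Add a third action coordinate with unit variance. Give $z^{(1)}$ and $z^{(3)}$ the means $\alpha_1(\theta)$ and $\alpha_2(\theta)$.

Keep the formulas for $F,\chi,h$, for the second actor coordinate and for $f^{(2)}$, and set

$$f_\lambda^{(1)}(x,u)=\sqrt2\,b+\begin{cases}z^{(1)}+\kappa\lambda_1,&[f^{(2)}(x,u)]<W,\\ z^{(3)}+\kappa\lambda_2,&\text{otherwise.}\end{cases}$$

Assumptions 1–3 hold as before, because $2W\le N$. Along good steps $[f^{(2)}]$ equals the current position, so the loop runs the counter selected by $i_0$. Counter $n$ has the bias appearing in the $n$th term of (14). The estimate (12) is unchanged, and (14) follows. ∎

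**Corollary 1 (Ascent threshold).** Under Assumptions 1–3, $\|\nabla J_{\widehat M}(\theta)\|>C\omega(N)$ implies $\langle\nabla J_M(\theta),\nabla J_{\widehat M}(\theta)\rangle>0$. Conversely, there is a pair satisfying these assumptions for which $J_M'(0)$ and $J_{\widehat M}'(0)$ have opposite signs and both have magnitude at least $c\,\omega(N)$.

*Proof.* The first statement follows from Theorem 1 and Cauchy–Schwarz. For the second, take $\alpha_1=-\alpha_2=(G/\sqrt2)\tanh\theta$ in Lemma 5. Let the simulator be $\lambda=(1,0)$ and the plant $\lambda=(0,1)$. At $\theta=0$ the two limits in (14) are opposite and have magnitude $R_{\max}G\Delta/(4a)$. Now use (13) and take $\epsilon$ small. ∎

A *simulator-only method* outputs a random parameter $\widehat\theta$ whose law does not depend on the plant. It may know the simulator, the estimator, the actor and the set of candidate plants exactly, and it may use unlimited computation. Robust optimization and domain randomization are included.

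**Proposition 1 (Training floor).**

(a) Under Assumptions 1–3, the output of Algorithm 1 of [1] satisfies $\limsup\mathbb E\|\nabla J_M(\widehat\theta)\|^2\le C\omega(N)^2$ as its number of iterations and its rollout length tend to infinity.

(b) There are a simulator, an actor, an estimator and four candidate plants, each satisfying Assumptions 1–3, such that every simulator-only method has $\mathbb E|J_M'(\widehat\theta)|^2\ge c\,\omega(N)^2$ on at least one of the plants.

*Proof.* Proposition 2 of [1], applied with the plant equal to the simulator, gives $\mathbb E\|\nabla J_{\widehat M}(\widehat\theta)\|^2\to0$ in the stated limit. Theorem 1 then gives (a).

For (b), use the continuity of $j'$ to choose $A>0$ such that $|j'(b+\kappa'+s)-j'(b+s)|\ge\Delta/2$ whenever $|s|\le A$. In Lemma 5 take

$$\alpha_1=A\cos\vartheta,\qquad\alpha_2=A\sin\vartheta,\qquad\vartheta=\frac{G\theta}{\sqrt2A},$$

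so that $(\alpha_1')^2+(\alpha_2')^2=G^2/2$ at every $\theta$. The simulator is $\lambda=(0,0)$, and the candidate plants are all four environments.

Fix $\theta$ and let $\lambda$ be uniform on $\{0,1\}^2$. The two summands in (14) are independent. The variance of the limit, and hence its mean square, is therefore at least

$$\frac{R_{\max}^2}{8a^2}\cdot\frac{G^2}2\cdot\frac{\Delta^2}{16}=\Big(\frac{R_{\max}G\Delta}{16a}\Big)^2 .$$

The convergence in (14) is uniform. By (13), one small $\epsilon$ thus gives $\frac14\sum_\lambda|J_\lambda'(\theta)|^2\ge c\,\omega(N)^2$ for all $\theta$. Integrating against the law of $\widehat\theta$ proves (b). ∎

For $N\ge a^{-1/2}$ and $\kappa\le\sqrt a$, the floor has order $R_{\max}^2G^2\kappa^2/a^4$, which is the model term of [1, Proposition 2]. In this range that term limits the worst-case plant gradient itself, whatever the algorithm. Note that the actor in (b) has second derivatives of size $G^2/(2A)$, which Assumption 2 allows and the model term does not involve. We do not claim (b) under a prescribed bound on those derivatives.

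## VI. Conclusion and Future Work

We have determined, up to absolute constants and for $\gamma\ge1/2$, the worst-case discrepancy between the infinite-horizon plant and simulator policy gradients of a loop with $N\ge2$ cells. The second factor of the horizon in the bound of [1] is the cost of memory. It is replaced by $N^2\log(e+1/(aN^2))$ until $N$ reaches the order $a^{-1/2}$, and plant memory and estimator memory enter only through their product. For $N\ge4$ the same quantity gives the ascent threshold and the floor of simulator-only training.

The extremal loops use discontinuous maps and depend on $\gamma$, $N$ and $\kappa$, and we have not optimized the constants. At the discount $\gamma=0.95$ used in the experiments of [1], $\Lambda=1/a$ as soon as $N\ge4$, so Theorem 1 does not certify those experiments. Assumption 3 need not hold for an unquantized extended Kalman filter or for an observer with a rank-deficient gain. Extending the upper bound to such filters, and finding the worst case among smooth loops, are left for future work.
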